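# Approximation Schemes for Minimum-Load Facility Location and Scheduling with Log-Monge Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In minimum-load $k$-facility location (ML$k$FL), we open $k$ facilities and assign the clients to them so as to minimize the largest total cost borne by a facility. When every facility may be opened, this is makespan minimization on unrelated machines. Ahmadian et al. attacked line and star metrics by uncrossing pairs of assignments. We assume only the inequality behind this uncrossing: costs are positive, and facilities and clients can be ordered so that $p(i,j)\,p(i',j')\le p(i,j')\,p(i',j)$ whenever $i<i'$ and $j<j'$. Such *log-Monge* matrices can have any rank and need not be metric.

Our main result is a polynomial-time approximation scheme (PTAS) for makespan minimization on log-Monge matrices whose largest cross-ratio $\Delta$ is polynomially bounded, as it is for polynomially bounded integer costs. For ML$k$FL on the same matrices, we obtain load $(1+\varepsilon)L^{opt}$ in polynomial time with $(1+\varepsilon)k$ facilities, and in time $N^{O(\log\log N)}$ with $k$ facilities, where $N$ counts facilities and clients. With no bound on $\Delta$, we give a quasi-PTAS that opens at most $k$ facilities.

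The PTAS follows from a result that needs no Monge property. If the rows and the columns each fall into $T$ classes of proportional vectors, then the makespan can be $(1+\varepsilon)$-approximated in time $2^{O_\varepsilon(T)}$ times a polynomial.

## 1 Introduction

In ML$k$FL, each open facility pays for the clients that it serves, and the goal is to keep the largest payment small. Ahmadian, Behsaz, Friggstad, Jorati, Salavatipour and Swamy [1] showed that the configuration LP and multi-swap local search both fail for this problem, even on a line. They obtained a PTAS on lines and a constant-factor approximation on stars by another route. If facilities $i,i'$ fractionally serve clients $j',j$ respectively, and

$$p(i,j)\,p(i',j')\le p(i,j')\,p(i',j),\tag{1}$$

then they can trade portions of these clients without raising either load.

We ask how much of this tractability is due to (1) alone. Call a positive matrix *log-Monge* if (1) holds for all $i<i'$ and $j<j'$. This says that later facilities have a comparative advantage on later clients. After sorting, the following costs are log-Monge.

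- $p(i,j)=D_j(d_i+d_j)$. This is a star metric with unsplittable demands $D_j$, where facilities and clients occupy different leaves.
- Any positive matrix of rank at most two.
- $p(i,j)=w_j\,\psi(x_i-y_j)/s_i$, for arbitrary sizes $w_j$, speeds $s_i$, real positions $x_i,y_j$, and any log-convex $\psi$. These matrices can have full rank.
- Related machines where each job is restricted to an interval of machines, and the left and right endpoints of the intervals appear in the same order. Here we multiply the cost by a large number for each step outside the interval.

Identical machines are a special case, so the problem is strongly NP-hard on log-Monge matrices.

**Our results.** Let $\Delta$ be the largest ratio between the two sides of (1). It is at most $(p_{\max}/p_{\min})^2$, and it is unchanged by scaling rows or columns. Thus bounding $\Delta$ places no restriction on speeds or sizes.

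Our main result is a $(1+\varepsilon)$-approximation for log-Monge costs when all facilities may be opened. It runs in time $(2\Delta)^{O_\varepsilon(1)}$ times a polynomial (Theorem 3.1), and is therefore a PTAS when $\Delta$ is polynomially bounded. We derive it from a scheme with running time $2^{O_\varepsilon(T)}$ times a polynomial, for any matrix with $T$ classes of proportional rows and $T$ classes of proportional columns (Theorem 3.2).

With a budget of $k$ facilities, the same running time suffices if $(1+\varepsilon)k$ facilities may be opened. Respecting the budget exactly raises the exponent by a factor $O(\log\log N)$ (Corollary 3.9).

For log-Monge costs with arbitrary $\Delta$, we give a quasi-PTAS for ML$k$FL that respects the budget. More generally, it handles any sum of nondecreasing functions of the loads, with a $1+\varepsilon$ relaxation of the loads (Theorem 4.1).

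We have not obtained polynomial time for unbounded $\Delta$, or for an exact budget $k$. Line and tree metrics are not log-Monge in general, so our results do not subsume those of [1].

**Our techniques.** After rounding, a log-Monge matrix has $T=O_\varepsilon(\log 2\Delta)$ classes of rows and columns. A PTAS can therefore afford only a constant number of bits per class in the state of a dynamic program (DP). On the other hand, each class may contain many speeds or sizes, and some of their multiplicities must be respected exactly.

Our DP runs over the *binary digits of the multiplicities*. At bit $b$ it chooses groups of $2^b$ identically loaded facilities. We first make the volume in each class grow geometrically as sizes decrease. Then only $O_\varepsilon(1)$ sizes per class need exact accounting at each bit, and an exchange argument keeps the total carry at $O_\varepsilon(T)$.

The main difficulty comes from clients that are small on their facility. They can reach one facility at many different bits. A load counter that tolerates so many roundings needs a superconstant number of bits. We handle this by greedily *reserving* a little capacity in advance, in portions that shrink as a facility receives more reservations. Assignments too light to be counted are absorbed by the reservations. We prove that few facilities have many reservations, so all the counters together need $O_\varepsilon(T)$ bits.

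The quasi-PTAS uses (1) directly. We uncross an integral solution across the middle facility, and recurse on both halves.

**Related work.** For general unrelated machines, Lenstra, Shmoys and Tardos [13] gave a 2-approximation and proved 3/2-hardness. A recent preprint [17] gives conditional hardness for every constant below 2. Gamlath and Grinberg [6] gave bicriteria approximations for ML$k$FL in general metrics. Monge structure in optimization is surveyed in [3].

Hochbaum and Shmoys [7] gave a PTAS for related machines, which is the rank-one case. Bhaskara et al. [2] gave a quasi-PTAS for rank two, and rank three is APX-hard [4, 14]. Khodamoradi et al. [11] gave approximation schemes for ordered interval restrictions.

Closest to Theorem 3.2 are the schemes of Jansen and Maack [9] and Kones and Levin [12] for a constant number of machine types. They need no classes of jobs. However, they solve mixed-integer programs whose number $d$ of integer variables grows with the number of types. The $(\log 2d)^{O(d)}$ bound for integer programming [15] is not polynomial in $N$ when $d=\Theta(\log N)$.

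We use several known ideas. Placing leftover items on much larger ones is standard for related machines [7]. Our exchange argument adapts those of Eisenbrand and Shmonin [5] and Jansen, Klein and Verschae [8]. Solving an integer program by halving its right-hand side appears in Jansen and Rohwedder [10]. As in [1], the rounding theorem of Shmoys and Tardos [16] is used only in the analysis.

## 2 Problem definition

We are given facilities $\mathcal F=\{1,\dots,m\}$, clients $\mathcal C=\{1,\dots,n\}$, positive rational costs $p(i,j)$, and an integer $k$. A solution opens at most $k$ facilities and assigns each client to one of them. The *load* of $i$ is the sum of $p(i,j)$ over its clients, and $L^{opt}$ is the least possible maximum load. Let $N=m+n$; we assume $N\ge4$.

Logarithms are base 2, and "poly" is a polynomial in the input size. In expressions $1+O(\varepsilon)$ the constant is absolute. **All other $O(\cdot)$ terms may hide constants depending on $\varepsilon$.**

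For a log-Monge matrix, given with its orders, $\Delta=\frac{p(1,n)\,p(m,1)}{p(1,1)\,p(m,n)}$. An instance *has $T$ classes* if it is given in the form

$$p(i,j)=A(\tau(i),\kappa(j))\cdot w_j/s_i,\qquad \tau(i),\kappa(j)\in\{1,\dots,T\},$$

where $A$ is any positive matrix. We call $w_j$ the *size* of $j$ and $s_i$ the *speed* of $i$.

**Lemma 2.1** *By changing each entry by a factor of at most $(1+\varepsilon)^2$, we can turn a log-Monge instance into one with at most $1+\log_{1+\varepsilon}\Delta$ classes.*

**Proof :** By (1), the ratio $\xi_i=p(i,1)/p(i,n)$ is nondecreasing in $i$, and $\xi_m/\xi_1=\Delta$. Group the rows by $\lfloor\log_{1+\varepsilon}(\xi_i/\xi_1)\rfloor$. For $i<i'$ in one group, $p(i',j)/p(i,j)$ is nonincreasing in $j$ and varies by the factor $\xi_{i'}/\xi_i<1+\varepsilon$. So we may replace each row by a multiple of the first row of its group. The result is log-Monge and $\Delta$ has not grown. Now do the same for the columns, which keeps proportional rows proportional. ∎

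## 3 A PTAS for polynomially bounded cross-ratios

**Theorem 3.1** *For log-Monge costs and $k=m$, a solution with maximum load at most $(1+\varepsilon)L^{opt}$ can be found in time $(2\Delta)^{O_\varepsilon(1)}\cdot\mathrm{poly}$.*

**Theorem 3.2** *Given an instance with $T$ classes and $k=m$, and a bound $B$, we can in time $2^{O_\varepsilon(T)}\cdot\mathrm{poly}$ either find a solution with maximum load at most $(1+\varepsilon)B$ or certify that $L^{opt}>B$.*

**Proof of Theorem 3.1 :** Apply Lemma 2.1. Run Theorem 3.2 for a geometric sequence of values $B$ with ratio $1+\varepsilon$ that spans $[p_{\min},n\,p_{\max}]$, and return the best solution. Finally rescale $\varepsilon$. ∎

We now prove Theorem 3.2. It suffices to achieve the factor $1+O(\varepsilon)$, where $\varepsilon\le 2^{-7}$ is a power of 2. We begin by preprocessing each class.

For multisets $X,Y$ of positive numbers, write $X\preceq Y$ if the elements of $X$ can be assigned to those of $Y$ so that each $y$ receives a total of at most $(1+O(\varepsilon))y$. In that case, a solution for a facility class with speeds $X$ yields one for speeds $Y$. Likewise, a solution for a client class with sizes $Y$ yields one for sizes $X$. Loads grow by a factor $1+O(\varepsilon)$. The *volume* of a multiset is its sum.

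**Lemma 3.3** *Give each $y\in Y$ a budget $c(y)\ge0$. Suppose that, for every $x\in X$, the elements of $X$ that are at least $x$ have volume at most $\sum_{y\ge x/\varepsilon}c(y)$. Then we can assign $X$ to $Y$ so that each $y$ receives at most $c(y)+\varepsilon y$.*

**Proof :** Go through $X$ in decreasing order. When $x$ is reached, some $y\ge x/\varepsilon$ has received less than $c(y)$. Assign $x$ to it. ∎

**Lemma 3.4** *There is an integer $h=h(\varepsilon)$ with the following property. From any $X$ we can compute $Y$, of polynomial size, with $X\preceq Y\preceq X$. If $y_1>y_2>\cdots$ are the distinct values of $Y$, $n_r$ is the multiplicity of $y_r$, and $S_r=\sum_{q\le r}n_qy_q$, then $y_{r+h}\le\varepsilon y_r$ and*

$$n_{r'}y_{r'}\ge 2^tS_r\qquad\text{for all integers } t\ge1 \text{ and } r'\ge r+th.\tag{2}$$

**Proof :** Delete the elements smaller than $\varepsilon\max X/|X|$, since they all fit on the largest element. Round the others up to powers of $1+\varepsilon$. Let $V(z)$ be the volume of the elements that are at least $z$. Put $G=\varepsilon^{-2}$ and $\gamma=\varepsilon^3/4$. Each interval $[z,z/\varepsilon)$ contains at most $G$ distinct values.

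Call a value $x$ *weak* if its copies have volume at most $\gamma V(x/\varepsilon)$. Copy all other elements to $Y$. Scan the weak values in decreasing order, keeping a carry $c$ that starts at 0. At $x$, add the volume of its copies to $c$. If now $c>\gamma V(x/\varepsilon)$, emit $\lfloor c/x\rfloor$ copies of $x$ into $Y$ and subtract their volume from $c$. In either case the new carry is at most $\gamma V(x/\varepsilon)$. Comparing volumes gives $|Y|\le 2|X|^2/\varepsilon$.

Among elements that are at least $z$, let $W(z)$, $W'(z)$ and $V'(z)$ be the volumes of the weak elements, the emitted elements, and the elements of $Y$. The bound on the carry gives $0\le W(z)-W'(z)\le\gamma V(z/\varepsilon)$. Hence $V/2\le V'\le V$, and

$$W'(z)\le W(z)\le W(z/\varepsilon)+G\gamma V(z/\varepsilon)\le W'(z/\varepsilon)+\varepsilon V'(z/\varepsilon).$$

Assign each copied element to itself. Give copied elements the budget $\varepsilon y$, and give weak and emitted elements the budget $(1+\varepsilon)y$. By the last bound, Lemma 3.3 places the weak elements in $Y$. By the middle bound and $G\gamma\le\varepsilon$, it places the emitted elements in $X$.

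Every value $y$ of $Y$ has volume at least $\gamma V(y/\varepsilon)/2$, so $n_ry_r\ge(\gamma/2)S_{r-G}$. It follows that $S_r\ge(1+\gamma/2)S_{r-G}$. These two inequalities give (2) for $t=1$ when $h$ is a large enough multiple of $G$. Induction gives all $t$. ∎

Apply Lemma 3.4 to the speeds of each facility class and to the sizes of each client class. Scale the costs so that $L^{opt}\le B$ in the original instance implies maximum load at most 1 in the new one. Assuming that such a solution exists, we need one with maximum load $1+O(\varepsilon)$.

A *type* is a distinct value in a class. Costs now depend only on the facility type $u$ and the client type $v$, and we write them as $p(u,v)$. We write $u+t$ for the type $t$ places after $u$ in its class. By (2), $n_{r'}\ge2^tn_r$ for $r'\ge r+th$.

Put $\beta=\varepsilon/(100h)$. The *slack* of type $r$ is $g_r=\beta S_{r-h}/y_r$, where $S_q=0$ for $q\le0$. By (2), $g_r\le\beta n_r/2$.

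To account for unused capacity, we give each facility type $u$ a *filler type*. It has multiplicity $n_u/\varepsilon$ and slack $n_u$. Its members may be placed only on $u$, where they cost $\varepsilon$ each. All three kinds of types satisfy $g_v\le n_v$.

**Lemma 3.5**

(a) *Consider a solution that uses at most $22g_u$ extra facilities of each type $u$ and omits at most $22g_v$ clients of each type $v$. It can be made feasible while increasing the maximum load by a factor $1+O(\varepsilon)$.*

(b) *For $Z\ge1$, there are $O(T(1+\log Z))$ types with $n_v\ge2^b$ and $g_v<Z2^b$.*

(c) *The types with $n_v<2^b$ have total multiplicity $O(T2^b)$.*

**Proof :** (a) By (2), $\sum_{q\le r}22g_qy_q\le44h\beta S_{r-h}\le(\varepsilon/2)S_{r-h}$. At least half of each client type is served. Apply Lemma 3.3 with budgets $\varepsilon y$. It packs the omitted clients onto served clients, and the extra facilities onto real ones.

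(b) Suppose $r$ and $r'\ge r+(t+1)h$ are two such types in one class, with $t\ge1$. Then $g_{r'}\ge\beta2^tn_r$, so $\beta2^t<Z$. For fillers, use the fact that multiplicities at least double every $h$ types. This fact also proves (c). ∎

### 3.1 Structure of near-optimum solutions

Let $b_0$ be the least integer such that $2^{b_0}$ exceeds all multiplicities. We always process the *bits* $b=b_0-1,\dots,0$ in this order. A pair $(u,v)$ is *small* if $p(u,v)\le\varepsilon$. This includes the pair of $u$ and its filler type.

#### 3.1.1 Reservations

This step is performed by the algorithm and does not depend on any solution. Put $\Gamma=2/\varepsilon$ and $\varphi_0=\varepsilon/(2\Gamma(h+1/\beta))$.

For each facility type $u$, let $q_u$ count the reservations made on $u$ so far. Let $\varphi_u$ be the largest power of 2 that is at most $\varphi_0/(q_u+1)^2$. Each client type $v$ has an *allowance* $D_v$, initially $g_vw_v$.

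At bit $b$, repeat the following while some client type $v$ and small pair $(u,v)$ satisfy

$$n_v\ge2^b,\qquad 2^bp(u,v)<\varphi_un_u,\qquad D_v<\Gamma2^bw_v .$$

Type $v$ *reserves* the volume $a=\Gamma2^bw_v$ on $u$. We increase $q_u$ by one. For every $v'$ in the class of $v$ such that $(u,v')$ is small, we set $D_{v'}\leftarrow\max(D_{v'},a)$.

Each type reserves at most once. Let $q_u(b)$ and $\varphi_u(b)$ be the values at the end of bit $b$.

After bit 0, set aside $d_v=\min(n_v,\lfloor D_v/w_v\rfloor)$ clients of each type $v$. If $D_v$ still has its initial value, we omit these clients; there are at most $g_v$ of them. Otherwise we send them to the reservation that determined $D_v$, on whose facility type they are small.

A reservation of volume $a$ receives volume at most $\min(n_vw_v,a)$ from each type with $\beta S_{v-h}<a$, and nothing from other types. The total is at most $(h+1/\beta)a$, which is a load of at most $(h+1/\beta)\Gamma\varphi_un_u$. Summing over the reservations on $u$, **the reserved clients put a total load of at most $\varepsilon n_u$ on type $u$.**

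The *target* of a client type is $t_v=n_v-d_v$. For facility and filler types it is $t_v=n_v$. Call a small pair *heavy at $b$* if $2^bp(u,v)\ge\varphi_u(b)n_u$. The stopping rule gives, for client types $v$:

$$\text{if $(u,v)$ is small but not heavy at $b$, and $2^b\le n_v$, then } d_v\ge\min(n_v,\Gamma2^b).\tag{3}$$

Let $H=h\log(1/\varepsilon)$. By (2), $S_u\le\varepsilon n_{u+H}s_{u+H}$. A facility type $u$ is *live at $b$* if

1. $2^b\le2n_{u+H}$, or the type $u+H$ does not exist; and
2. $\varphi_u(b')n_u\le2^{b'}$ for some bit $b'\le b$.

The bits at which $u$ is live form an interval. The next lemma bounds the total length of our load counters.

**Lemma 3.6** *For every bit $b$, $\ \sum_{u\text{ live at }b}\log(1/\varphi_u(b))=O(T)$. In particular, $O(T)$ types are live at $b$.*

**Proof :** We first prove the following, for every bit $b$ and every $r\ge0$.

$(*)$ *At most $O(T(1+r))$ reservations are made at bits $\ge b$ on types $u$ with $n_u\le2^{b+r}$.*

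Choose an integer $t=O(1+r)$ with $\beta2^t\ge\Gamma2^r/\varepsilon$. Suppose that two types $v$ and $v'\ge v+(t+1)h$ of one class both make such reservations. Say $v'$ reserves $a'=\Gamma2^{b'}w_{v'}$ on $u'$ at bit $b'$. By (2),

$$a'>g_{v'}w_{v'}\ge\beta2^tn_vw_v\ge\Gamma n_vw_v .$$

Thus $2^{b'}>n_v$, so $v'$ reserves before $v$ does. Moreover, since $n_v\ge2^b$,

$$p(u',v)=p(u',v')\frac{w_v}{w_{v'}}<\frac{\Gamma n_{u'}w_v}{a'}\le\frac{\Gamma2^{b+r}}{\beta2^tn_v}\le\varepsilon .$$

So that reservation raises $D_v$ to at least $\Gamma n_vw_v$, and $v$ cannot reserve afterwards. This contradiction shows that the reserving types of each class lie among $O(1+r)$ consecutive types, which proves $(*)$.

Let $r_0$ be a large constant. By condition 1 and the doubling of multiplicities, each class has $O(1)$ live types with $n_u\le2^{b+r_0}$. We have $\log(1/\varphi_u(b))=O(1+\log(q_u(b)+1))$, so by $(*)$ these types contribute $O(T)$.

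For every other live type, choose $b'$ as in condition 2 and put $r=\lceil\log n_u\rceil-b'$. Then $r>r_0$ and $b-r<b'\le b$. Also $\varphi_u(b')<2^{1-r}$, which implies $q_u(b')\ge2^{r/3}$ if $r_0$ is large enough.

Let $U_r$ be the set of these types with a given $r$. Applying $(*)$ for each of the at most $r$ possible values of $b'$ gives $|U_r|=O(Tr^22^{-r/3})$. Applying it at $b$ gives $\sum_{u\in U_r}q_u(b)=O(Tr)$. Since $\log(q+1)\le r+(q+1)2^{-r}$, the set $U_r$ contributes $O(Tr^32^{-r/3})$. The sum over $r$ is $O(T)$. ∎

#### 3.1.2 Parcels and bundles

A *configuration* consists of one facility of some type $u$, some clients that are not small on $u$, and some fillers of $u$, with total cost at most 1. It has at most $K=1+1/\varepsilon$ members. A *bundle at bit $b$* consists of $2^b$ copies of one configuration. A *parcel at bit $b$* consists of $2^b$ members of a client or filler type $v$, assigned to a facility type $u$ such that $(u,v)$ is small.

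**Lemma 3.7** *If a solution with maximum load at most 1 exists, then there are a multiset $M$ of configurations and a multiset of parcels such that:*

(a) *$M$ contains exactly $n_u$ facilities of each type $u$, and at most $n_v$ members of every other type $v$;*

(b) *$M$ and the parcels together contain at least $t_v$ members of each client or filler type $v$;*

(c) *a parcel at bit $b$ on the pair $(u,v)$ has $2^b\le n_v$, $(u,v)$ heavy at $b$, and $u$ live at $b$;*

(d) *the parcels on $u$ have total load at most $(1+7\varepsilon)n_u$;*

(e) *there are $O(T)$ parcels at each bit.*

**Proof :** For each facility, take its clients that are not small and add as many fillers as fit. This defines $M$. Let $\Lambda_u$ be the total load of these clients on type $u$. At most $\Lambda_u/\varepsilon+n_u$ fillers of $u$ remain. Cover them by $O(1)$ parcels at bit $\lfloor\log n_u\rfloor$, of total load at most $\Lambda_u+2\varepsilon n_u$. These parcels satisfy (c) and (e).

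The small clients put load at most $n_u-\Lambda_u$ on $u$. We turn them into parcels in three steps.

*Step 1: moving to slower types.* Suppose a small client of type $v$ is on type $u$. Let $u^*$ be the last type in the class of $u$ on which $v$ is small. If $u^*\ge u+H$, move the client to $u^*$. Type $u^*$ gains load at most $S_{u^*-H}/s_{u^*}\le\varepsilon n_{u^*}$. Afterwards, for every small pair $(u,v)$ in use, either $u+H$ does not exist or $p(u+H,v)>\varepsilon$.

*Step 2: using few pairs.* Consider the fractional assignments on the pairs in use that preserve the number of small clients of each type and the load on each facility type. Take a basic solution. Its columns are linearly independent, so every set of pairs in its support touches at least as many types as it has pairs. By Hall's theorem, each pair can be *owned* by one of its two types, with no type owning two pairs.

The theorem of Shmoys and Tardos [16] rounds a fractional assignment within its support, increasing each load by at most the largest cost used there. Apply it with the facility types as machines. Each pair in use now carries an integer number $x\ge1$ of clients, and the load on $u$ is at most $n_u-\Lambda_u+2\varepsilon n_u$.

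*Step 3: choosing bits.* Discard every pair with $d_v=n_v$, and every pair owned by its client type with $x\le d_v$. This preserves (b). For each remaining pair let $b(x)=\max(0,\lfloor\log\varepsilon x\rfloor)$. Then $2^{b(x)}\le x\le\Gamma2^{b(x)}$, and rounding $x$ up to a multiple of $2^{b(x)}$ adds at most $\varepsilon x$.

If the pair is owned by $v$, then $x>d_v$, so by (3) it is heavy at $b=b(x)$. Cover its clients by $\lceil x/2^b\rceil\le\Gamma$ parcels at this bit. Since $x>d_v\ge\lfloor g_v\rfloor$, we have $g_v<\Gamma2^b$. By Lemma 3.5(b), there are $O(T)$ such pairs at each bit.

If the pair is owned by $u$, then by (3) it is heavy at bit $\lfloor\log n_v\rfloor$. Let $b\ge b(x)$ be the smallest bit at which it is heavy, and again use $\lceil x/2^b\rceil\le\Gamma$ parcels. If $b>b(x)$, this rounding adds load at most $2^bp(u,v)<2\varphi_u(b-1)n_u\le\varepsilon n_u$.

The total load of the parcels on $u$ is at most

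$$\Lambda_u+2\varepsilon n_u+(1+\varepsilon)(n_u-\Lambda_u+2\varepsilon n_u)+\varepsilon n_u\le(1+7\varepsilon)n_u .$$

It remains to check that $u$ is live at the bit of each client parcel on it. Heaviness gives condition 2. If $u+H$ exists, Step 1 gives $p(u,v)>\varepsilon s_{u+H}/s_u$. Since $2^bp(u,v)\le2n_u$, we get $2^b\le2n_us_u/(\varepsilon s_{u+H})\le2n_{u+H}$, which is condition 1. By Lemma 3.6, there are therefore $O(T)$ facility-owned pairs at each bit. ∎

We next group $M$ into bundles. Let $\lambda_v(b)=\sqrt{g_v2^b}$ if $g_v\ge2^b$, and $\lambda_v(b)=0$ otherwise. Let $\sigma_v$ denote the current number of members of type $v$ in $M$.

**Lemma 3.8** *We can process the bits so that, at bit $b$, we first modify $M$, changing each $\sigma_v$ by at most $2\lambda_v(b)$, and then remove bundles at bit $b$ from $M$, leaving $O(T2^b)$ configurations. Nothing is left after bit 0.*

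**Proof :** We show that $|M|\le\mu T2^{b+1}$ before bit $b$ implies $|M|\le\mu T2^b$ after it, for a suitable constant $\mu$. Lemma 3.5(c) starts the induction.

Call a configuration *ordinary* if all its types have $n_v\ge2^b$. A type with $n_v<2^b$ has $g_v<2^b$, so its count has never been increased. By Lemma 3.5(c), $M$ contains $O(T2^b)$ configurations that are not ordinary.

Call a type *loose* if $g_v\ge2^b$ and $\sigma_v\le\lambda_v(b)$. Let $d$ be the number of types with $n_v\ge2^b$ that are not loose. Those with $g_v\ge Z2^b$ have $\sigma_v>\sqrt Z\,2^b$. So for every $Z\ge1$, Lemma 3.5(b) gives

$$d\le O(T(1+\log Z))+\frac{K|M|}{\sqrt Z\,2^b}.\tag{4}$$

Suppose $M$ has $s$ distinct ordinary configurations. For each subset of them, record its cardinality and its number of members of each of these $d$ types. There are at most $\binom{(K+1)s+d+1}{d+1}$ records. This is less than $2^s$ once $s\ge c_0(d+1)$, for a constant $c_0$ depending only on $K$. In that case, two disjoint nonempty subsets $P,Q$ have the same record.

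Name them so that $P$ has at least as large a total multiplicity in $M$ as $Q$. Remove one copy of each member of $Q$, and add one copy of each member of $P$. This preserves $|M|$ and strictly increases the sum of the squared multiplicities. Hence, after finitely many exchanges, $s<c_0(d+1)$.

An exchange changes $\sigma_v$ only if $v$ is currently loose, and then at most doubles it. A type that stops being loose is not changed again at this bit. So any count that changes stays in $[0,2\lambda_v(b)]$.

Now remove bundles until every multiplicity in $M$ is below $2^b$. This leaves at most $(c_0(d+1)+O(T))2^b$ configurations. By (4) with $\sqrt Z=4c_0K$, this is at most $(\mu T/2+O(T))2^b$, where the hidden constant does not depend on $\mu$. A large enough $\mu$ completes the induction. ∎

### 3.2 Finding a well-structured solution

#### 3.2.1 The table

A *state at bit $b$* summarizes the choices made at bits $b$ and above. It has two parts.

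**Carries.** There is an integer $z_v(b)$ for each type. It represents the remaining demand or supply, in units of $2^b$. Its possible values are as follows.

- If $n_v<2^b$, then $z_v(b)=0$.
- If $g_v<2^b\le n_v$, then $z_v(b)\ge-1$, and $z_v(b)\ge0$ for facility types.
- If $2^b\le g_v$, then $z_v(b)=0$ or $z_v(b)\ge\lfloor\sqrt{g_v/2^b}\rfloor$.

We also require $\sum_v\max(z_v(b),0)\le\mu'T$, for a large enough constant $\mu'$.

**Counters.** For each $u$ live at $b$, there is a multiple $c_u(b)$ of $\varepsilon\varphi_u(b)$ in $[0,1+9\varepsilon]$. It bounds the load of the parcels placed on $u$ so far, divided by $n_u$.

There is one initial state, at $b_0$, with zero carries and no counters. A state at bit 0 is *final* if $z_v(0)\le0$ for all client and filler types.

There are $2^{O(T)}$ states at each bit. For the counters this is Lemma 3.6. For the carries, give a vector $z$ the weight $2^{-\sum_v\max(z_v,0)}$, which is at least $2^{-\mu'T}$. By Lemma 3.5(b), $O(T)$ types have $g_v<2^b\le n_v$. For each $j\ge0$, $O(T(1+j))$ types have $4^j\le g_v/2^b<4^{j+1}$. So the total weight is at most

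$$3^{O(T)}\prod_{j\ge0}\bigl(1+2^{1-2^j}\bigr)^{O(T(1+j))}=2^{O(T)} .$$

The states can be listed by backtracking. The table records which of them are reachable from the initial state.

#### 3.2.2 The recurrence

Let $t_v^{(b)}$ be binary digit $b$ of $t_v$. There is a transition from a state at bit $b+1$ to a state at bit $b$ if some bundles and parcels at bit $b$, containing $2^ba_v(b)$ members of each type $v$, satisfy

$$a_v(b)\ge2z_v(b+1)+t_v^{(b)}-z_v(b)-6\lambda_v(b)/2^b\quad\text{for client and filler types,}\tag{5}$$

$$a_u(b)\le2z_u(b+1)+t_u^{(b)}-z_u(b)+6\lambda_u(b)/2^b\quad\text{for facility types.}\tag{6}$$

In addition, parcels may use only types live at $b$. On each such type $u$, their load must be at most $(c_u(b)-c_u(b+1))n_u$. Here $c_u(b+1)=0$ if $u$ had no counter at $b+1$.

A transition can be tested in time $2^{O(T)}\cdot\mathrm{poly}$. Rounded up, the positive right-hand sides of (5) sum to $O(T)$. So there are $O(T)$ items to place, each standing for $2^b$ clients or fillers. Nothing is gained by placing more.

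For each facility type $u$, a standard DP over subsets finds the sets of items that $u$ can accept. These are the sets that split into the number of configurations allowed by (6) and the parcels allowed by the counter. A second DP over subsets goes through the facility types and partitions the items among them.

**Proof of Theorem 3.2 :** The table is filled in time $2^{O(T)}\cdot\mathrm{poly}$. We prove two claims.

*If a solution with maximum load at most 1 exists, then a final state is reachable.* Use the parcels of Lemma 3.7 and the bundles of Lemma 3.8.

At bit $b$, increase $c_u$ by the load of the new parcels on $u$ divided by $n_u$, rounded up to a multiple of $\varepsilon\varphi_u(b)$. By heaviness, this rounding loses a factor of at most $1+\varepsilon$. So the counter stays below $(1+\varepsilon)(1+7\varepsilon)\le1+9\varepsilon$. The units $\varepsilon\varphi_u(b)$ are powers of 2 that never grow as we proceed, so the counter is always a multiple of the current unit.

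Let $R_v(b)$ count the members of type $v$ that lie in $M$ after bit $b$, or in parcels at bits below $b$. By Lemmas 3.7(e) and 3.8, $\sum_vR_v(b)=O(T2^b)$, $R_v(0)=0$, and

$$\bigl|R_v(b+1)-R_v(b)-2^ba_v(b)\bigr|\le2\lambda_v(b).\tag{7}$$

Suppose $g_v<2^b$. Put $\rho=t_v-\sum_{b'\ge b}2^{b'}a_v(b')$ and $z_v(b)=\max(-1,\lfloor\rho/2^b\rfloor)$. No exchange has yet changed $\sigma_v$, so $\rho\le R_v(b)$, with equality for facility types. The values $\lfloor\rho/2^b\rfloor$ satisfy (5) and (6) with equality, and truncating them at $-1$ preserves (5). If $n_v<2^b$, then no bundle or parcel has yet contained $v$, so $z_v(b)=0$.

Suppose $g_v\ge2^b$. Put $z_v(b)=\lfloor R_v(b)/2^b\rfloor$ if $R_v(b)>\lambda_v(b)$, and $z_v(b)=0$ otherwise. Then

$$R_v(b)-2^b-\lambda_v(b)\le2^bz_v(b)\le R_v(b).\tag{8}$$

At bit $b+1$, the upper bound in (8) holds for all types and the lower bound holds for facility types, whichever definition applies there. Let $y=\lambda_v(b)/2^b\ge1$. By (7) and (8), client and filler types satisfy

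$$a_v(b)\ge2z_v(b+1)-z_v(b)-1-3y,$$

and facility types satisfy

$$a_v(b)\le2z_v(b+1)-z_v(b)+2+(2+\sqrt2)y .$$

These imply (5) and (6). In both cases $z_v(b)\le R_v(b)/2^b$. Thus all the states are valid and the last one is final.

*A path to a final state yields maximum load $1+O(\varepsilon)$.* Multiply (5) and (6) by $2^b$ and sum over $b$. The carries telescope, and $\sum_b6\lambda_v(b)\le21g_v$. So the path uses at most $n_u+21g_u$ configurations of each facility type $u$. It covers at least $t_v-21g_v$ members of every other type.

Fix $u$. Let $F$ and $F'$ count its fillers in configurations and in parcels, respectively. Then $\varepsilon(F+F')\ge(1-21\varepsilon)n_u$. Hence the real clients in parcels on $u$, together with the reserved clients on $u$, have load at most

$$(1+9\varepsilon)n_u-\varepsilon F'+\varepsilon n_u\le\varepsilon F+31\varepsilon n_u .$$

Give each configuration its own facility, add empty facilities if there are fewer than $n_u$, and remove the fillers. Including the small clients, the average load of these facilities is at most $1+31\varepsilon$. Place each small client on a currently least-loaded one. No load then exceeds $1+32\varepsilon$.

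Discard any surplus copies of clients. At most $22g_v$ clients of each type $v$ are missing, including those omitted in Section 3.1.1. Apply Lemma 3.5(a), and then undo Lemma 3.4. ∎

### 3.3 Opening only $k$ facilities

**Corollary 3.9** *For ML$k$FL with $T$ classes, we can find a solution with maximum load at most $(1+\varepsilon)L^{opt}$*

(a) *using at most $(1+\varepsilon)k$ facilities, in time $2^{O_\varepsilon(T)}\cdot\mathrm{poly}$;*

(b) *using at most $k$ facilities, in time $(\log N)^{O_\varepsilon(T)}\cdot\mathrm{poly}$.*

*For log-Monge costs, the same holds with $T=O_\varepsilon(\log2\Delta)$.*

**Proof :** We may assume that an optimum opens the $k_\tau$ fastest facilities of each class $\tau$.

(a) Round each $k_\tau$ up to a multiple of $\lceil\varepsilon k/T\rceil$. This adds at most $\varepsilon k$ in total. The multipliers sum to at most $T/\varepsilon+T$, so there are $2^{O(T)}$ possibilities. For each, open that many of the fastest facilities in each class, or the whole class if it is smaller, and apply Theorem 3.2.

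(b) Round the speeds to powers of $1+\varepsilon$. In each class, close the facilities slower than $\varepsilon/m$ times the fastest, and move their clients to the fastest. For each class in use, guess the slowest open speed. Also guess the power of two $q$ such that the number of open facilities of that speed lies in $[q,2q)$. There are $(\log N)^{O(T)}$ guesses.

Call all faster facilities, and $q$ of that speed, *mandatory*. Take $q$ further facilities of that speed, or all that remain if there are fewer. Call them *optional*, and give each its own mandatory twin of the same class and speed. Delete the rest, leaving $m'$ facilities overall.

For a guessed load $B$, add $\max(m'-k,0)$ dummy clients. Each costs $B$ on optional facilities and at least $3B$ on mandatory ones. This instance has at most $2T$ classes. For the right guesses it has a solution with maximum load $B$, where $B\le(1+O(\varepsilon))L^{opt}$.

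In the solution given by Theorem 3.2, the dummies occupy distinct optional facilities. Each of these has other load at most $\varepsilon B$. Move that load to its twin and close it. At most $k$ facilities remain.

The last statement follows from Lemma 2.1. ∎

## 4 Arbitrary log-Monge costs

We now drop the bound on $\Delta$ and allow a more general objective.

**Theorem 4.1** *Let the costs be log-Monge. Let $f_i:\mathbb Q_{\ge0}\to\mathbb Q_{\ge0}\cup\{\infty\}$, for $i\in\mathcal F$, be nondecreasing and computable in polynomial time. In time $N^{O_\varepsilon(\log^3N)}\cdot\mathrm{poly}$, we can find an assignment whose loads $\ell_i$ satisfy*

$$\sum_if_i\bigl(\ell_i/(1+\varepsilon)\bigr)\le\sum_if_i(\ell_i^*)$$

*for the loads $\ell^*$ of every assignment. In particular, ML$k$FL with log-Monge costs has a quasi-PTAS that opens at most $k$ facilities.*

The proof rests on an integral form of uncrossing.

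**Lemma 4.2** *Split the facilities into a nonempty prefix $\mathcal F_1$ and a nonempty suffix $\mathcal F_2$, and let $0<\eta\le1/2$. We can list $N^{O(\eta^{-1}\log(N/\eta))}$ sets of clients with the following property. Every assignment can be modified, increasing each load by a factor of at most $1+2\eta$, so that the set of clients served by $\mathcal F_1$ is on the list.*

**Proof :** Let $\ell_i$ be the loads of the assignment, and say that $j$ *fits* $i$ if $p(i,j)\le\ell_i$. Every client fits its own facility. Call a client *left* if it fits only facilities in $\mathcal F_1$, *right* if it fits only facilities in $\mathcal F_2$, and *two-sided* otherwise.

Every left client precedes every right client. Otherwise, take a right client $j$ that fits $i'\in\mathcal F_2$ and a left client $j'>j$ that fits $i\in\mathcal F_1$. Then $p(i,j)\,p(i',j')>\ell_i\ell_{i'}\ge p(i,j')\,p(i',j)$, contradicting (1). So if no client is two-sided, $\mathcal F_1$ serves a prefix of the clients. We put all prefixes on the list.

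Otherwise, let $a$ be the last facility of $\mathcal F_1$ and put $\pi_j=p(a,j)$. Let $j^*$ be a two-sided client with the largest $\pi_j$, and let it fit $i_1\in\mathcal F_1$ and $i_2\in\mathcal F_2$. For $j<j'$, $i\in\mathcal F_1$ and $i'\in\mathcal F_2$, inequality (1) gives

$$p(i,j)\le p(i,j')\,\pi_j/\pi_{j'},\qquad p(i',j')\le p(i',j)\,\pi_{j'}/\pi_j .\tag{9}$$

We treat three groups of clients.

- *Clients with $\pi_j>\pi_{j^*}$.* None is two-sided, so $\mathcal F_1$ already serves a prefix of them.
- *Clients with $\pi_j\le\eta\pi_{j^*}/n$.* Move those before $j^*$ to $i_1$, and those after $j^*$ to $i_2$. By (9), this adds at most $\eta\ell_{i_1}$ and $\eta\ell_{i_2}$ to the two loads.
- *The remaining clients.* Divide them into $O(\eta^{-1}\log(N/\eta))$ bands, in each of which $\pi_j$ varies by a factor of at most $1+\eta$. Suppose $\mathcal F_1$ serves $s$ clients of a band. Pair those among the first $s$ that it does not serve with those after the first $s$ that it does serve. Swap each pair. Each client is swapped at most once, and by (9) its replacement costs at most $1+\eta$ times as much.

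The set now served by $\mathcal F_1$ is determined by $j^*$, one prefix length, and one number for each band. ∎

**Proof of Theorem 4.1 :** Assume $m\ge2$ and $\varepsilon\le1$. Let $D=\lceil\log m\rceil$ and $\eta=\varepsilon/(4D)$. A subproblem consists of an interval of facilities and a set of clients, and its cost matrix is log-Monge.

If the interval is a single facility $i$, assign all the clients to it and return $f_i(\ell_i/(1+\varepsilon))$. Otherwise, halve the interval. For each set listed by Lemma 4.2, solve the two resulting subproblems, and return the best sum.

Starting from any assignment and applying Lemma 4.2 at each level, we obtain an assignment that the recursion considers. Its loads are at most $(1+2\eta)^D\le1+\varepsilon$ times the original ones, which proves the inequality. The recursion has depth $D$ and branching $N^{O(\log^2N)}$.

For ML$k$FL, guess $B$ within a factor $1+\varepsilon$ above $L^{opt}$. Let $f_i(x)$ be 0 at $x=0$, be 1 on $(0,B]$, and be $\infty$ beyond $B$. The assignment found uses at most $k$ facilities and has maximum load at most $(1+\varepsilon)B$. ∎

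Other choices of $f_i$ give quasi-PTASs for a budget on non-uniform opening costs, and for $\ell_p$-norms of the loads with fixed integer $p$.

## 5 Conclusion

Inequality (1), imposed along one order of the facilities and one order of the clients, is enough for a quasi-PTAS for ML$k$FL. When all facilities may be opened and the cross-ratios are polynomially bounded, it is enough for a PTAS.

Two questions remain. The first is whether the PTAS extends to unbounded $\Delta$, where the number of classes can be linear. The second is whether the factor $\log\log N$ in the exponent can be removed for an exact budget $k$. It arises only from the guesses in Corollary 3.9(b).
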